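\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\av}{av}

\title{Playing against Hedge with many options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedge spreads a bet over $N$ options, while an adversary with one unit of penalty per round tries to maximize its loss over $T$ rounds. For two options, Anagnostou and Lambrou found that the optimal adversary is greedy except in one round and can be computed in polynomial time. We treat every $N$ and every learning rate. We give the maximum loss in closed form, up to a constant independent of $T$ and of the initial weights, and show that $O(1/\varepsilon)$ non-greedy rounds suffice to come within $\varepsilon$ of the maximum. This order is best possible: with four options, exact optimality can even require fractional penalties in a constant fraction of all rounds. For fixed $N$ and learning rate, the maximum loss can be approximated in time polynomial in $\log T$. When both are part of the input, the problem is NP-hard.
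\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The game model}
A player faces $N\ge2$ options for $T$ rounds. In round $t$ the player divides a unit bet into parts $p_i^t$. An adversary assigns penalties $\ell_i^t\ge0$, and the player sees all of them and loses $p^t\cdot\ell^t$. The penalties of a round add up to at most one.

\subsection{The player's algorithm}
The player follows Hedge \cite{FS} with a parameter $\beta\in(0,1)$ and positive initial weights $w^0=w$:
\begin{equation}\label{hedge}
p_i^t=\frac{w_i^t}{\sum_j w_j^t},\qquad w_i^{t+1}=w_i^t\beta^{\ell_i^t}.
\end{equation}
Unused budget can be spread evenly over the options without changing any bet. We may therefore assume that the penalties add up to exactly one.

\subsection{Overview of previous results}
The closest work is that of Anagnostou and Lambrou \cite{AL}. For $N=2$ they describe the optimal adversary as follows. It penalizes the heavier option until the weights are almost equal, then alternates, and uses fractional penalties in at most one round. This leaves an optimization in one variable, and they conclude that the problem has polynomial complexity. They also show that purely greedy play can fall short by an amount linear in $T$. For general $N$ they write down the ideal rotating weights that we use in Section~\ref{sec:rot}, but do not analyze optimal plans. Several of their lemmas are stated without proof, and we rely on none of them.

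Gravin, Peres and Sivan \cite{GPS} study adversaries that maximize the regret of multiplicative weights, without a budget. Guo and Mu \cite{GM} find the optimal sequence of pure actions against Hedge in $2\times2$ zero-sum games. Guo, Mu and Yang \cite{GMY} study greedy play in larger games.

Our game is the zero-sum game with the identity payoff matrix. For general zero-sum games, Assos, Dagan and Daskalakis \cite{ADD} approximate the optimum within $O(T\ln(1/\beta))$. Su and Vlatakis-Gkaragkounis \cite{SV1,SV2} obtain the order of the surplus over the value of the game, under suitable assumptions. For fixed $\beta$ these results leave a gap linear in $T$. The hardness results of \cite{ADR,SV2} concern general-sum games and encode the hard instance in the payoff matrices.

\subsection{New contributions}
\begin{enumerate}
\item For all $N,\beta,w,T$ we give the maximum loss by an explicit formula, with error at most $3N^2/(1-\beta)$ (Theorem~\ref{thm:value}).
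\item We give a structure theorem for all $N$ and $\beta$ (Theorem~\ref{thm:structure}). An optimal adversary diverts only a bounded total penalty from the heaviest option, and $O(1/\varepsilon)$ non-greedy rounds suffice to come within $\varepsilon$ of the optimum. The constants depend neither on $T$ nor on $w$.
\item We show that the order $1/\varepsilon$ cannot be improved in general (Theorem~\ref{thm:sharp}). For $N=4$ and every sufficiently small $\beta$, there are games in which every optimal plan has $\Omega(T)$ fractional rounds.
\item For fixed $N$ and $\beta$ we approximate the maximum loss in time polynomial in $\log T$ (Theorem~\ref{thm:alg}). The general problem is NP-hard, even with $T$ written in unary (Theorem~\ref{thm:hard}).
\end{enumerate}

Our method combines the potential and the chord inequality of Freund and Schapire \cite{FS} with a standard idea of turnpike theory \cite{McK}. We charge each round a nonnegative defect that vanishes on the best stationary motion, and then bound the total defect. A different exact decomposition of the loss, into Bregman divergences, appears in \cite{SV1}.

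\section{The loss maximization problem}
The following problem is the one posed in \cite{AL}.

\begin{problem}\label{prob}
Given $N,\beta,w,T$, choose probability vectors $\ell^0,\dots,\ell^{T-1}$ to maximize
\[
L=\sum_{t=0}^{T-1}\lambda_t,\qquad \lambda_t=p^t\cdot\ell^t,
\]
where the bets follow \eqref{hedge}.
\end{problem}

A sequence of penalty vectors is a \emph{plan}. The maximum, which exists by compactness, is denoted by $L_{\max}$. A round is \emph{binary} if $\ell^t$ is a unit vector $e_i$, and \emph{fractional} otherwise. Its \emph{deviation} is
\[
\Delta_t=1-\max\{\ell_i^t:\ p_i^t=\max\nolimits_j p_j^t\},
\]
and it is \emph{greedy} if $\Delta_t=0$. We also let $i_t$ be an option with the largest penalty in round $t$, and put $\delta_t=1-\ell^t_{i_t}$.

\section{First results}

\subsection{Levels and defects}
Put $\eta=\ln(1/\beta)$ and $\gamma=1-\beta$. The \emph{level} of option $i$ is $x_i^t=\log_\beta w_i^t$. Heavy options have low levels, and $x^{t+1}=x^t+\ell^t$. A common shift of all levels changes no bet, so we do not normalize the weights. Define
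\[
\Phi_t=\log_\beta\sum_i\beta^{x_i^t},\qquad s_t=\Phi_{t+1}-\Phi_t .
\]
Then $p_i^t=\beta^{x_i^t-\Phi_t}$, $\Phi_t\le\min_i x_i^t$, and $\beta^{s_t}=\sum_i p_i^t\beta^{\ell_i^t}$. In particular $0\le s_t\le1$.

The function $f(s)=(1-\beta^s)/\gamma$ is strictly concave, with $f(0)=0$ and $f(1)=1$. Let $h(s)=f(s)-s$, and for $1\le k\le N$ let
\[
\rho_k=f(1/k),\qquad \kappa_k=f'(1/k),\qquad \nu_k=\rho_k-\kappa_k/k>0 .
\]
Thus $\nu_k+\kappa_ks$ is the tangent to $f$ at $1/k$. The \emph{defect} of round $t$ and its quadratic counterpart are
\[
D_k^t=\nu_k+\kappa_ks_t-\lambda_t,\qquad
E_k^t=(s_t-1/k)^2+\sum_i p_i^t\ell_i^t(1-\ell_i^t).
\]
The next lemma shows that the two are comparable. It also bounds the loss caused by any part of the penalty vector. For $u\ge0$ we write $|u|=\sum_i u_i$.

\begin{lemma}\label{lem:round}
In every round and for every $k$:
\begin{enumerate}
\item[(i)] $s_t\le\lambda_t=f(s_t)-\sum_i p_i^th(\ell_i^t)$, and hence $D_k^t\ge\sum_i p_i^th(\ell_i^t)$;
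\item[(ii)] $\frac{\beta\eta^2}{2\gamma}E_k^t\le D_k^t\le\frac{\eta^2}{2\gamma}E_k^t$;
\item[(iii)] if $0\le u\le\ell^t$ coordinatewise, then $p^t\cdot u\le\nu_k|u|+\kappa_ks_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$. Jensen's inequality gives $s\le\lambda$, and $f(s)=\sum_i p_if(\ell_i)$ gives the rest of (i).

The defect is the sum of $\nu_k+\kappa_ks-f(s)$ and $\sum_i p_ih(\ell_i)$. On $[0,1]$ we have $\beta\eta^2/\gamma\le-f''\le\eta^2/\gamma$. The remainder formulas for a tangent and a chord now give (ii).

For (iii) we may assume $a=|u|>0$. Since $1/a\ge1$ and $u_i/a\le1$,
\[
\beta^{s/a}\le\Big(\sum_i p_i\beta^{u_i}\Big)^{1/a}\le\sum_i p_i\beta^{u_i/a}\le1-\gamma\,\frac{p\cdot u}{a}.
\]
Hence $p\cdot u\le af(s/a)\le\nu_ka+\kappa_ks$.
\end{proof}

\subsection{The cost of a plan}
Let $\av(x)$ be the mean of the coordinates of $x$, and let
\[
\psi(x)=\frac1\eta\ln\Big(\frac1N\sum_i\beta^{x_i-\av(x)}\Big)\ge0 .
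\]
Then $\Phi_t=\av(x^t)-\psi(x^t)-(\ln N)/\eta$. Summing the definition of $D_N^t$ gives
\begin{equation}\label{cost}
L=T\rho_N+\kappa_N\psi(x^0)-Y,\qquad Y=\sum_tD_N^t+\kappa_N\psi(x^T).
\end{equation}
We call $Y$ the \emph{cost} of the plan. Problem~\ref{prob} asks for a plan of least cost.

\section{Rotating schemes}\label{sec:rot}
We say that $k$ levels are \emph{ideal} if, in some order, they form an arithmetic progression with step $1/k$. In a game with only these $k$ options the bets are $\rho_k\beta^{j/k}$, $0\le j<k$, which are the rotating weights of \cite{AL}. Greedy play penalizes the options cyclically and keeps their levels ideal. Each round has loss $\rho_k$ and defect zero.

The following lemma is a converse. If the defect is small in $k$ consecutive rounds, then the plan is close to such a rotation.

\begin{lemma}\label{lem:rot}
Let $K=N(1+\eta)^2/\eta$ and $0<\epsilon\le1/(20NK(1+\eta))$. Suppose that $E_k^{t+j}\le\epsilon^2$ for $0\le j<k$. Then $i_t,\dots,i_{t+k-1}$ are distinct, and for $0\le j<k$,
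\[
\delta_{t+j}\le2kE_k^{t+j}\le\epsilon,\qquad
\big|x^t_{i_{t+j}}-\Phi_t-\log_\beta\rho_k-j/k\big|\le6K\epsilon .
\]
\end{lemma}

\begin{proof}
Consider one of these rounds, and let $i$ be its most penalized option. We have $\lambda\ge s\ge1/(2k)$. Every penalty is at most $1-\delta$, so $E_k\ge\delta\lambda$. This proves the bound on $\delta$.

Next, $|p_i-\lambda|\le\delta$ and $\lambda=\rho_k+\kappa_k(s-1/k)-D_k$. Using $\kappa_k\le\eta/\gamma\le1+\eta$ and Lemma~\ref{lem:round}(ii), we obtain $|p_i-\rho_k|\le2(1+\eta)^2\epsilon$. Since $\rho_k\ge1/k$, this gives $|p_i/\rho_k-1|\le2\eta K\epsilon\le1/2$, and so $|\log_\beta(p_i/\rho_k)|\le4K\epsilon$. Also $|\Phi_{t+j}-\Phi_t-j/k|\le K\epsilon$. Therefore
\[
\big|x^{t+j}_{i_{t+j}}-\Phi_t-\log_\beta\rho_k-j/k\big|\le5K\epsilon .
\]
If an option occurred twice, its level would rise by at least $1-\epsilon$ between the two occurrences. The last inequality allows a rise of at most $1-1/k+10K\epsilon$, which is smaller. So the options are distinct. Option $i_{t+j}$ therefore receives at most $k\epsilon\le K\epsilon$ in rounds $t,\dots,t+j-1$, which gives the last claim.
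\end{proof}

\section{How to calculate the maximum loss}\label{sec:value}
Number the options so that $x_1^0\le\dots\le x_N^0$. Think of the penalty as water that always raises the lowest levels. After $T$ units it reaches the height $\Theta$ defined by $\sum_i(\Theta-x_i^0)_+=T$. Put
\[
c_k=\min(x_k^0,\Theta),\qquad c_{N+1}=\Theta,\qquad T_k=k(c_{k+1}-c_k).
\]
Here $T_k$ is the time during which exactly $k$ levels rise, and $\sum_kT_k=T$. The adversary can do essentially no better than an ideal rotation of $k$ options during that time.

\begin{theorem}\label{thm:value}
For all $N,\beta,w,T$,
\[
|L_{\max}-U|\le\frac{3N^2}{1-\beta},\qquad\text{where}\quad U=\sum_{k=1}^NT_k\,\frac{1-\beta^{1/k}}{1-\beta}.
\]
\end{theorem}

\subsection{The lower bound}
For each $k$ with $c_{k+1}-c_k\ge3$, in increasing order, do the following.

First bring each option $i\le k$ to level $b_k+(i-1)/k$, leaving the other options untouched. Choose $b_k\in[c_k,c_k+1)$ so that the total penalty spent is an integer. A nonnegative displacement with integer sum $m$ can be carried out in $m$ equal rounds.

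Then rotate over these $k$ options for $\lfloor c_{k+1}-c_k\rfloor-2$ cycles. Their levels stay below $c_{k+1}$. Hence the next displacement is nonnegative, and at most $T$ rounds are used in all. Fill the remaining rounds arbitrarily.

A round of this rotation that penalizes level $y$ has loss
\[
\rho_k\Big(1-\sum_{i>k}p_i\Big)\ge\rho_k-\rho_k(N-k)\beta^{c_{k+1}-y}.
\]
The values of $y$ are below $c_{k+1}$ and are $1/k$ apart. So the powers $\beta^{c_{k+1}-y}$ sum to at most $1/(\gamma\rho_k)$, and the rotation yields at least $\rho_kT_k-3k-(N-k)/\gamma$. For a skipped $k$ this expression is negative. Summing over all $k$ gives $L_{\max}\ge U-3N^2/\gamma$.

\subsection{The upper bound}
Take any plan. For $t<T$ some level is below $\Theta$, so $\Phi_t<\Theta$. Round $t$ belongs to \emph{phase} $k\ge1$ if $c_k\le\Phi_t<c_{k+1}$, and to phase $0$ if $\Phi_t<c_1$. Each phase is an interval of rounds. In phase $k$ define
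\[
u_i^t=\begin{cases}\ell_i^t&\text{if }x_i^t<c_{k+1},\\0&\text{otherwise.}\end{cases}
\]
Note that $u_i^t=0$ for $i>k$. When $x_i^t\ge c_{k+1}$ we have
\[
p_i^t\ell_i^t\le\beta^{x_i^t-c_{k+1}}f(\ell_i^t)=\big(\beta^{x_i^t-c_{k+1}}-\beta^{x_i^{t+1}-c_{k+1}}\big)/\gamma .
\]
These terms telescope to at most $1/\gamma$ for each option and phase. Hence $\sum_tp^t\cdot(\ell^t-u^t)\le N(N+1)/\gamma$.

In phase $k\ge1$ all levels are at least $c_k$, and a penalty counted in $u^t$ leaves its option below $c_{k+1}+1$. Together with Lemma~\ref{lem:round}(iii), this shows that
\[
m_k=T_k+k-\sum_{t\in\text{phase }k}|u^t|
\qquad\text{and}\qquad
d_t=\nu_k|u^t|+\kappa_ks_t-p^t\cdot u^t
\]
are nonnegative. Put $d_t=0$ in phase $0$.

The $s_t$ of phase $k$ sum to at most $(T_k+k)/k$. So the sum of $p^t\cdot u^t+d_t$ over this phase is at most $\rho_k(T_k+k)-\nu_km_k$. Since $\sum_kk\rho_k+N(N+1)/\gamma\le3N^2/\gamma$, we obtain
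\begin{equation}\label{upper}
L\le U+\frac{3N^2}{\gamma}-\sum_k\nu_km_k-\sum_td_t .
\end{equation}
This proves Theorem~\ref{thm:value}.\hfill$\Box$

\begin{example}
For two options with weights $w\ge1-w$, we get $T_1=\min\{T,\log_\beta\frac{1-w}{w}\}$ and $U=T_1+(T-T_1)/(1+\sqrt\beta)$. The two terms correspond to the transitional and rotational phases of \cite{AL}. With more options, the transition itself consists of rotations of increasing size.
\end{example}

\section{How far the optimal penalties are from greedy}
Inequality \eqref{upper} leaves an optimal adversary only a bounded amount of slack. We use this to describe its penalties.

\begin{theorem}\label{thm:structure}
For every $N\ge2$ and $\beta\in(0,1)$ there is a constant $C=C(N,\beta)$ such that, for all $w$ and $T$:
\begin{enumerate}
\item[(a)] every optimal plan satisfies $\sum_t\Delta_t\le C$;
\item[(b)] for every $\varepsilon\in(0,1]$, some plan with at most $C/\varepsilon$ non-greedy rounds has $L\ge L_{\max}-\varepsilon$.
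\end{enumerate}
\end{theorem}

In this section, implied constants depend only on $N$ and $\beta$. Fix an optimal plan and keep the notation of Section~\ref{sec:value}.

\subsection{Inside the phases of rotation}
By \eqref{upper} and the lower bound, $\sum_km_k+\sum_td_t=O(1)$. Hence
\[
\sum_t(1-|u^t|)\le\sum_km_k=O(1).
\]
In particular, phase $0$ has $O(1)$ rounds. In phase $k\ge1$ we have $D_k^t\le d_t+\nu_k(1-|u^t|)$. Writing $E^t$ for $E_k^t$ in that phase, we get $\sum_tE^t=O(1)$ from Lemma~\ref{lem:round}(ii).

Fix a small $\epsilon=\epsilon(N,\beta)$ allowed by Lemma~\ref{lem:rot}. Call a round $t$ of phase $k\ge1$ \emph{regular} if the rounds $t,\dots,t+k-1$ all belong to this phase and satisfy $E\le\epsilon^2$ and $|u|>1/2$. All but $O(1)$ rounds are regular.

Let $t$ be regular. By Lemma~\ref{lem:rot}, the options $i_t,\dots,i_{t+k-1}$ are distinct. They lie in $\{1,\dots,k\}$, because $|u|>1/2>\delta$ in each of these rounds. Their bets at time $t$ are within a factor $\beta^{\pm6K\epsilon}$ of the numbers $\rho_k\beta^{j/k}$, which sum to one. For small enough $\epsilon$ it follows that
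\begin{equation}\label{margin}
x_i^t\ge x_{i_t}^t+\frac1{2N}\qquad\text{for all }i\ne i_t .
\end{equation}
Thus $\Delta_t=\delta_t\le2NE^t$ in every regular round. This proves (a).

\subsection{Collecting the adjustments}
A \emph{run} is a maximal interval of regular rounds within one phase. There are $O(1)$ runs. Along a run in phase $k$, the sequence $i_t$ has period $k$.

Let $\omega_t=\sum_{i>k}p_i^t$. Along a run $p_i^{t+1}=p_i^t\beta^{\ell_i^t-s_t}\ge p_i^t\beta^{-1/(2k)}$ for $i>k$. Since $\omega_t\le1$, summing a geometric series gives
\begin{equation}\label{mass}
\sum_{t\text{ regular}}(\delta_t+\omega_t)=O(1).
\end{equation}

Let $0<\zeta\le1/(10N)$. Cut each run into cycles of $k$ rounds, setting aside fewer than $k$ rounds at its end. Scan the cycles in order. Add a cycle to the current \emph{block} if the sum of $\delta_t+\omega_t$ over the block stays at most $\zeta$. Otherwise set the cycle aside and open a new block. By \eqref{mass}, there are $O(1/\zeta)$ blocks and $O(1/\zeta)$ rounds outside them.

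Consider a block of $J\ge3$ cycles. Write the penalties of its $j$th cycle as the binary rotation plus an adjustment $v^j\in\mathbb R^{k\times N}$, with one row per round. Then $\sum_j\|v^j\|_1\le2\zeta$, where the norm is entrywise. Let $\xi^j$ be the sum of all rows of $v^1,\dots,v^{j-1}$. If the block starts at levels $y$, then cycle $j$ starts at
\[
y+(j-1)(e_1+\dots+e_k)+\xi^j .
\]
Its loss is a smooth function $\Gamma_j(\xi^j,v^j)$.

Let $\Gamma$ be the same function with the weights of the options $i>k$ replaced by zero. It does not depend on $j$. Derivatives of the bets with respect to the levels are polynomials in the bets, so the second derivatives of $\Gamma$ are $O(1)$.

In any round, the true bets on the first $k$ options are $1-\omega$ times the bets used in $\Gamma$, and the other bets sum to $\omega$. Also, the gradient of a bet $p_i$ is $O(p_i)$, and a bounded change of levels changes $p_i$ by a bounded factor. So for bounded arguments the gradient of $\Gamma_j-\Gamma$ is $O(\sum_{t\in\text{cycle }j}\omega_t)$. By Taylor's formula, the loss of the block is
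\begin{equation}\label{block}
\sum_j\Gamma(\xi^j,0)+\nabla_v\Gamma(0,0)\cdot\sum_jv^j+\sum_j(\Gamma_j-\Gamma)(0,0)+O(\zeta^2).
\end{equation}
The same formula holds for any other adjustments of total norm at most $2\zeta$.

We now let the adversary stay in the best cycle that it visits. Choose $j^*$ to maximize $\Gamma(\xi^j,0)$. Use the adjustment $\sum_{j<j^*}v^j$ in the first cycle, $\sum_{j\ge j^*}v^j$ in the last cycle, and none in between. These are valid penalties: in each row the only negative entry is that of the rotating option, and it is at least $-\zeta$.

The levels at the end of the block are unchanged. So are the second and third terms of \eqref{block}. The first term does not decrease, because $\xi^1=0$ is kept and every later $\xi^j$ is replaced by $\xi^{j^*}$. Thus the loss falls by at most $O(\zeta^2)$. Inside the block each level has moved by at most $2\zeta$. By \eqref{margin}, all rounds outside its first and last cycles are now greedy.

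Doing this in every block of at least three cycles loses $O(\zeta)$ in total and leaves $O(1/\zeta)$ non-greedy rounds. Taking $\zeta$ to be a small multiple of $\varepsilon$ proves (b).\hfill$\Box$

\section{A special case with four options}
The two option game suggests that a bounded number of fractional rounds might always give the exact optimum. This is false, and Theorem~\ref{thm:structure}(b) has the right order.

\begin{theorem}\label{thm:sharp}
Let $N=4$. For every sufficiently small $\beta$ there are $c,C>0$ with the following property. For every sufficiently large $T$ there are initial weights for which, for all $m\ge1$, every plan with at most $m$ fractional rounds has
\[
L\le L_{\max}-\frac cm+\frac CT .
\]
In particular, every optimal plan has at least $cT/C$ fractional rounds.
\end{theorem}

The idea is as follows. If two options rotate with penalty $a$ per round, the ideal loss per round is $a/(1+\beta^{a/2})$. For small $\beta$ this is concave near $a=1$. Penalty that has to be diverted to a third option is then best diverted in many small parts. We construct a game in which such a diversion is needed.

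In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to\infty$ and are uniform in $T$ and $t$. Positive constants that depend on $\beta$ are written $c_\beta,C_\beta$.

\subsection{The game and a reference plan}
Put $\tau=\beta^{1/4}$, $\alpha=\eta^{-2}$, $n=\lfloor T/4\rfloor$ and $M=T-2n$. The \emph{reference plan} is greedy play from
\[
\bar x^0=(0,\ n+\tfrac14,\ \tfrac12,\ n+\tfrac34).
\]
Denote its levels, bets, total loss and penalized options by $\bar x^t,\bar p^t,\bar L,a_t$. It alternates between options $1$ and $3$ for $2n$ rounds. The four levels are then ideal, and it continues $1,2,3,4,1,\dots$. The level of $a_t$ is always at least $1/4$ below all others. For $t<2n$ let
\[
\omega_t=\bar p_2^t+\bar p_4^t=(1+o(1))\,\tau^{4n+1-2t}.
\]
Then $\bar L=2n\rho_2+M\rho_4-O(\tau^3)$.

The actual game starts at $x^0=\bar x^0+z^0$, where $z^0=\alpha(1,0,1,-2)$. For a plan in this game write $z^t=x^t-\bar x^t$ and $v^t=\ell^t-e_{a_t}$. Thus $z^{t+1}=z^t+v^t$, and the coordinates of $z^t$ sum to zero.

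Call the plan \emph{close} if $\sum_t(1-\ell^t_{a_t})\le50\alpha$. A close plan has $i_t=a_t$ and $\|z^t\|_\infty\le52\alpha$. We first show that only close plans matter.

\begin{lemma}\label{lem:close}
Every plan with $L\ge\bar L-5\alpha$ is close.
\end{lemma}

\begin{proof}
We have $\kappa_2\le\kappa_4=O(\eta\tau)$ and $1\ge\nu_2\ge\nu_4=1-O(\eta\tau)$. We claim that $D_k^t\ge\Delta_t/8$ for $k=2,4$.

Suppose $\Delta_t\le1/2$. The largest bet is at least $1/4$, and $h$ is concave with $h(1/2)\ge1/4$. So $D_k^t\ge\frac14h(1-\Delta_t)\ge\Delta_t/8$. Suppose instead $\Delta_t>1/2$. All bets other than a largest one are at most $1/2$, so $\lambda_t\le3/4$ and $D_k^t\ge\nu_k-3/4\ge1/8$. This proves the claim.

Let $t^*$ be the first time with $\Phi_t\ge n$, or $T$ if there is none. Sum the defects, using $k=2$ before $t^*$ and $k=4$ from then on. Since $\Phi_0\ge-1$ and $\Phi_T\le\av(x^T)\le n+M/4+1$,
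\begin{align*}
L&\le\nu_2t^*+\nu_4(T-t^*)+\kappa_2(n+1)+\kappa_4(M/4+1)-\tfrac18\sum_t\Delta_t\\
&=\bar L+(\nu_2-\nu_4)(t^*-2n)+O(\eta\tau)-\tfrac18\sum_t\Delta_t .
\end{align*}
Before $t^*$, a heaviest option has level below $n+1$. Therefore
\[
\sum_{t<t^*}(1-\Delta_t)\le\sum_i(n+2-x_i^0)\le2n+7,
\]
and so $t^*-2n\le7+\sum_t\Delta_t$. It follows that $L\le\bar L+O(\eta\tau)-\frac19\sum_t\Delta_t$. Since $\eta\tau=o(\alpha)$, we get $\sum_t\Delta_t\le50\alpha$. By induction on $t$, we have $\|z^t\|_\infty\le52\alpha$ and $a_t$ is the only heaviest option. Hence the plan is close.
\end{proof}

\subsection{The price of an adjustment}
Let $g^t$ be the gradient of $p_{a_t}$ with respect to the levels, at $\bar x^t$. Writing $a=a_t$,
\[
g_a^t=-\eta\bar p_a^t(1-\bar p_a^t),\qquad g_j^t=\eta\bar p_a^t\bar p_j^t\quad(j\ne a).
\]
The first order change of the loss is $\Lambda=\sum_t(g^t\cdot z^t+\bar p^t\cdot v^t)$. The next lemma assigns a price to each diversion of penalty. An early diversion to option $4$ is almost free.

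\begin{lemma}\label{lem:price}
There are vectors $\mu,\mu'$ of norm $O(1)$ and prices $r_j^t\ge0$, all independent of the plan, such that
\[
\Lambda=\mu\cdot z^0+\frac1M\sum_{t=2n}^{T-1}(\mu'-\mu)\cdot z^t-\sum_t\sum_{j\ne a_t}r_j^t\ell_j^t .
\]
Moreover, $\mu\cdot z^0\ge-3\alpha$, $r_4^t=O(\eta\omega_t)$ for $t<2n$, and $r_j^t\ge\eta\tau/2$ for $t\ge2n$.
\end{lemma}

\begin{proof}
Let $G^t=\sum_{s\le t}g^s$ and $B=\eta\rho_2(1-\rho_2)=O(\eta\tau^2)$. For $j\ne a=a_t$ put
\[
\pi_j^t=(\bar p_a^t-G_a^t)-(\bar p_j^t-G_j^t).
\]

Let $t<2n$, and let $b$ be the other option of $\{1,3\}$. Then $\bar p_a^t=\rho_2(1-\omega_t)$, $\bar p_b^t=(1-\rho_2)(1-\omega_t)$ and $\bar p_4^t=o(\omega_t)$. Hence
\[
g_a^t=-B-(1+o(1))\eta\omega_t,\quad g_b^t=B+o(\eta\omega_t),\quad g_2^t=O(\eta\omega_t),\quad g_4^t=o(\eta\omega_t).
\]
The terms $\pm B$ cancel in pairs of rounds, and $\sum_{s<t}\omega_s=o(\omega_t)$. So $G^t=O(\eta\tau^2)$ and
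\begin{equation}\label{early}
\pi_4^t=\rho_2+B\,\mathbf 1\{a_t=1\}+(1+o(1))\eta\omega_t .
\end{equation}

Let $t\ge2n$. Then $g^t=\eta\tau(e_{a+1}-e_a)+O(\eta\tau^2)$, with indices modulo $4$. Four consecutive gradients are the cyclic shifts of a vector with sum zero, so they cancel exactly. Hence $G^t=\eta\tau(e_{a+1}-e_1)+O(\eta\tau^2)$ and
\begin{equation}\label{late}
\pi_4^t=1+(1+o(1))\eta\tau\qquad\text{if }a_t\in\{1,3\}.
\end{equation}
In both ranges of $t$, every $\pi_j^t$ equals $1+o(1)$.

Now define
\[
\mu=(-\rho_2-B,\ -\tfrac12,\ -\rho_2,\ 0),\qquad \mu'=G^{T-1},\qquad
\mu^t=\mu+\frac{(t-2n+1)_+}{M}(\mu'-\mu),
\]
and $r_j^t=\pi_j^t+\mu_a^t-\mu_j^t$. Then $\mu\cdot z^0=-(2\rho_2+B)\alpha\ge-3\alpha$.

Suppose $a\in\{1,3\}$ and $j=4$. By \eqref{early} and \eqref{late}, $\pi_j^t+\mu_a-\mu_j$ equals $(1+o(1))\eta\omega_t$ for $t<2n$, and $(1+o(1))\eta\tau$ afterwards. For every other pair $(a,j)$ it is at least $1/2-o(1)$. With $\mu'$ in place of $\mu$ it is always $1+o(1)$. Taking convex combinations gives the claims about the prices.

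Finally, summation by parts gives
\begin{align*}
\Lambda&=\mu'\cdot z^T+\sum_t(\bar p^t-G^t)\cdot v^t,\\
\sum_t\mu^t\cdot v^t&=\mu'\cdot z^T-\mu\cdot z^0-\frac1M\sum_{t=2n}^{T-1}(\mu'-\mu)\cdot z^t .
\end{align*}
Since $(\bar p^t-G^t+\mu^t)\cdot v^t=-\sum_{j\ne a}r_j^t\ell_j^t$, the formula follows.
\end{proof}

\subsection{Spreading the adjustment}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Consider a close plan. Put $Q_t=\sum_{j\ne a}\bar p_j^t(z_j^t-z_a^t)^2$, where $a=a_t$, and drop the index $t$ for the moment.

We have $p_a=1/(1+S)$ with $S=\sum_{j\ne a}\beta^{x_j-x_a}$, and $\eta\|z\|_\infty=o(1)$. Along the segment from $\bar x$ to $\bar x+z$, we therefore have $S=o(1)$ and $S''=(1+o(1))\eta^2Q$. By the Cauchy--Schwarz inequality, $(S')^2\le SS''$. Hence
\[
p_a=\bar p_a+g\cdot z-(\tfrac12+o(1))\eta^2Q .
\]
Each ratio $p_j/p_a$ changes by $O(\eta\bar p_j|z_j-z_a|)$ along the segment. So
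\[
|(p-\bar p)\cdot v|\le\delta\|p-\bar p\|_1=O\big(\eta\delta\sqrt{(1-\bar p_a)Q}\big).
\]
Since $\lambda=p_a+p\cdot v$, we conclude that $L=\bar L+\Lambda+\sum_tR_t$, where
\begin{equation}\label{remainder}
-\eta^2Q_t-O(\delta_t^2)\le R_t\le-\tfrac14\eta^2Q_t+O\big((1-\bar p_a^t)\delta_t^2\big).
\end{equation}

\emph{An upper bound for close plans.}
Let $y_t=z_1^t-z_3^t$. For $t<2n$ we have $\delta_t\le|y_{t+1}-y_t|$, and for $t\le2n$ we have $Q_t\ge\tau^2y_t^2/2$. Hence
\[
\tfrac18\eta^2\sum_tQ_t\ge\tfrac1{64}\eta^2\tau^2\sum_{t<2n}\delta_t^2 .
\]
For large $\eta$, half of the right side absorbs the positive terms of \eqref{remainder} with $t<2n$, which are $O(\tau^2\delta_t^2)$.

For $t\ge2n$ the positive term is $O(\tau\delta_t^2)$. It is absorbed by half of the price paid in that round, which is at least $\eta\tau\delta_t/2$. In these rounds the unused term $\frac18\eta^2Q_t$ is at least $2c_\beta\|z^t\|_2^2$, because $z^t$ sums to zero and all reference bets are at least $\tau^3/2$. Also $(\mu'-\mu)\cdot z^t/M\le c_\beta\|z^t\|_2^2+C_\beta/M^2$. Lemma~\ref{lem:price} now gives
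\begin{equation}\label{fourupper}
L\le\bar L+\mu\cdot z^0+\frac{C_\beta}{T}-c_\beta\Big(\sum_t\delta_t^2+\sum_{t=2n}^{T-1}\|z^t\|_2^2\Big).
\end{equation}

\emph{A plan that almost attains it.}
Let $n'=\lfloor n/2\rfloor$. In each of the first $2n'$ rounds, give $\alpha/n'$ to option $4$ and the rest to $a_t$. Afterwards follow the reference plan. This plan is close, and $z^t=0$ for $t\ge2n'$. For $t<2n'$ we have $|y_t|\le\alpha/n'$, $\omega_t=O(\tau^{2n})$ and $Q_t=O(n^{-2}+\tau^{2n})$. By Lemma~\ref{lem:price} and \eqref{remainder},
\begin{equation}\label{fourlower}
L_{\max}\ge\bar L+\mu\cdot z^0-C_\beta/T .
\end{equation}
For large $T$ this is at least $\bar L-4\alpha$.

\emph{Conclusion.}
Take a plan with at most $m$ fractional rounds. If $L<L_{\max}-\alpha$, the claim holds with any $c\le\alpha$. Otherwise the plan is close by Lemma~\ref{lem:close}. If $\sum_t\delta_t\ge\alpha$, then $\sum_t\delta_t^2\ge\alpha^2/m$. If not, then $z_4^t\le-\alpha$ for all $t$. In both cases the bracket in \eqref{fourupper} is at least $\alpha^2/m$. Comparing with \eqref{fourlower} proves the theorem.
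\end{proof}

\section{The complexity of the adversary's problem}
In this section $\beta$ and the initial weights are rational.

\subsection{A fixed number of options}
A long game can be shortened with little change in its least cost, because ideal rotation has no defect.

\begin{theorem}\label{thm:alg}
Fix $N$ and $\beta$. For every $w$, the difference $L_{\max}-T\rho_N$ converges as $T\to\infty$. Moreover, $L_{\max}$ can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$, $\log T$ and the length of $w$.
\end{theorem}

\begin{proof}
Rounding the penalty vectors to the grid of spacing $1/G$ in the simplex moves each level by at most $T/G$. It changes the loss by $O((1+\eta)T^2/G)$. The dynamic programming recursion of \cite{AL} can be run on the at most $(TG+1)^N$ cumulative penalty vectors. This approximates $L_{\max}$ in time polynomial in $T$, $1/\varepsilon$ and the input length. It remains to shorten the game.

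Let $Y_T$ be the least cost of a game with $T$ rounds. Since $U\ge T\rho_N$, Theorem~\ref{thm:value} and \eqref{cost} give
\[
Y_T\le H:=\kappa_N\psi(x^0)+3N^2/\gamma .
\]
The number $H$ is at most linear in the length of $w$.

Let $T,T'\ge T_0$, where $T_0/H$ is large, and take an optimal plan for $T$ rounds. Its first $T_0/3$ rounds contain $N$ consecutive rounds with $E_N^t=O(H/T_0)$, and so do its last $T_0/3$ rounds. By Lemma~\ref{lem:rot}, there are times $t_1\le T_0/3$ and $t_2\ge T-T_0/3$ at which the levels are within $\sigma=O(\sqrt{H/T_0})$ of ideal.

We replace the rounds between $t_1$ and $t_2$ so that the total length becomes $T'$. A small displacement $\xi$ with sum zero can be added to one cycle of rotation: each option with $\xi_i<0$ passes $-\xi_i$ of its penalty to options with $\xi_j>0$. Use one such cycle to make the levels exactly ideal. Then rotate for as many rounds as needed. Use a last such cycle to reach $x^{t_2}$, up to a permutation and a common shift. Finish with the original last rounds, permuted accordingly.

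The defect is a Lipschitz function of the levels and penalties, and it vanishes in ideal rotation. So the new rounds cost $O(\sigma)$, and $Y_{T'}\le Y_T+O(\sqrt{H/T_0})$. The same holds with $T$ and $T'$ exchanged. Hence $Y_T$ converges, and it suffices to solve a game with $\min\{T,O(H/\varepsilon^2)\}$ rounds.
\end{proof}

\subsection{An arbitrary number of options}
With many options, the adjustments that lead to the ideal rotation must be packed into rounds. Splitting an adjustment between rounds has a small extra cost, and this makes the problem hard.

\begin{theorem}\label{thm:hard}
Given $N,\beta,w$, and $T$ in unary, it is NP-hard to compute $L_{\max}$ within $1/T$.
\end{theorem}

\begin{proof}
We reduce from 3-Partition \cite{GJ}. The input consists of integers $B$ and $A_1,\dots,A_{3n}$ with $B/4<A_j<B/2$ and $\sum_jA_j=nB$. Deciding whether the $A_j$ can be split into $n$ groups of sum $B$ is NP-complete, even when the numbers are written in unary.

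\emph{The game.} Put
\[
N=4n,\quad u=\frac1{100N^2B},\quad b=Bu,\quad a_j=A_ju,\quad \beta=(1-u^{41})^{1/u},\quad T=u^{-100}.
\]
Options $i\le n$ are \emph{bins}, with $d_i=-b$. Options $n+j$ are \emph{items}, with $d_{n+j}=a_j$. The initial levels are $x_i^0=(i-1)/N-d_i$. They are integer multiples of $u$, so the weights $\beta^{x_i^0}$ are rationals of polynomial length.

Asymptotic notation now refers to $u\to0$; the finitely many instances with large $u$ can be ignored. We have $\eta=(1+o(1))u^{40}$, $N^2\le1/u$ and $nb=1/(400N)$.

Write $E^t=E_N^t$, and let $Z=2NY/\eta$ be the rescaled cost. Put
\[
V(x)=\sum_i(x_i-\av(x))^2=\frac1N\sum_{i<j}(x_i-x_j)^2 .
\]
Lemma~\ref{lem:round}(ii) and Taylor's formula give
\begin{equation}\label{small}
\frac{2N}\eta D_N^t=(1+O(\eta))NE^t,\qquad
\frac{2N}\eta\kappa_N\psi(x)=(1+O(\eta+\eta R))V(x),
\end{equation}
where $R=\max_{i,j}|x_i-x_j|$ and the second formula assumes $\eta R\le1$. Let $V^*=(N^2-1)/(12N)$ be the value of $V$ at ideal levels, and put
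\[
P=2nb-nb^2-\sum_ja_j^2,\qquad Z^*=P+V^* .
\]

\emph{A partition gives a cheap plan.}
For each bin use one round, in which the bin receives $1-b$ and each item $j$ of its group receives $a_j$. The levels are then ideal, and we rotate to the end. In the first $n$ rounds all bets, and also $s_t$, equal $(1+O(\eta))/N$. The sum of $1-\|\ell^t\|_2^2$ over these rounds is $P$. By \eqref{small}, $Z=Z^*+O(N\eta)=Z^*+o(u^2)$.

\emph{A cheap plan gives a partition.}
Suppose $Z\le Z^*+u^2$. Then $Z\le N$, and so $\sum_tE^t\le2$. We proceed in four steps.

\emph{Step 1: the bets stay almost uniform.}
Let $\theta=\eta^{1/4}$. Suppose that some $p_j$ falls below $(1-2\theta)/N$. Initially $p_j>(1-\theta)/N$, and always $p_j^{t+1}\ge p_j^t\beta^{\ell_j^t}$. So option $j$ receives a total penalty of at least $\theta/\eta-1\ge\theta/(2\eta)$ in rounds with
\[
(1-2\theta)/N\le p_j\le(1-\theta)/N .
\]
Consider such a round. If $1-\ell_j\ge\theta/(2N)$, then $E\ge p_j\ell_j(1-\ell_j)\ge\ell_j\theta/(4N^2)$. Otherwise $s\le\lambda\le p_j+1-\ell_j\le(1-\theta/2)/N$, and $E\ge\theta^2/(4N^2)$. In both cases $E\ge\ell_j\theta^2/(4N^2)$. Summing gives $\sum_tE^t\ge1/(8N^2\theta)>2$, a contradiction.

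Hence all bets equal $(1+O(N\theta))/N$ at all times $t\le T$, and $\eta R=O(N\theta)$. Since $N^2\theta=o(u^2)$, \eqref{small} yields
\begin{equation}\label{quad}
\sum_t(1-\|\ell^t\|_2^2)+V(x^T)\le Z^*+u^2+o(u^2).
\end{equation}

\emph{Step 2: the end of the game costs almost $V^*$ or more.}
Some $N$ consecutive rounds have $E^t\le2/\lfloor T/N\rfloor$. By Lemma~\ref{lem:rot}, at their starting time $t_0$ the levels are within $\sigma=O(u^9)$ of ideal in each coordinate.

For $t\ge t_0$, replace $\ell^t$ independently by a random unit vector with mean $\ell^t$. Let $X$ be the resulting final levels. The sum of the coordinates of $X$ is not random, so
\[
\mathbb E\,V(X)=V(x^T)+\sum_{t\ge t_0}(1-\|\ell^t\|_2^2).
\]
Since $X-x^{t_0}$ is an integer vector, the coordinates of $X$ are pairwise at least $1/N-2\sigma$ apart. Thus $V(X)\ge(1-2N\sigma)^2V^*=V^*-o(u^2)$. By \eqref{quad},
\begin{equation}\label{head}
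\sum_{t<t_0}(1-\|\ell^t\|_2^2)\le P+u^2+o(u^2)\le2nb .
\end{equation}

\emph{Step 3: the early adjustments form a flow.}
For $j\ne i$, let $F_{ij}$ be the sum of $\ell_j^t$ over the rounds $t<t_0$ with $i_t=i$, and let $F_{ii}=0$. Let $O_i$ and $I_i$ be the row and column sums of $F$, and let $S$ be its total. Since $\delta_t\le1-\|\ell^t\|_2^2$, we have $S\le2nb$.

Put $\xi=I-O-d$. Then $x_i^{t_0}\equiv(i-1)/N+\xi_i\pmod1$ and $|\xi_i|\le3nb<1/(100N)$. Each difference $\xi_i-\xi_j$ is within $2\sigma$ of a multiple of $1/N$, and this multiple must be zero. Since $\sum_i\xi_i=0$, we get $|\xi_i|\le2\sigma$.

Let $F'$ be the part of $F$ that goes from bins to items, and let $e$ be the total of the other entries. The total of $F'$ is at least the net outflow of the bins, so $S-e\ge nb-2N\sigma$. The row sums of $F'$ differ from $b$, and its column sums from the $a_j$, by at most $2e+2N\sigma$ altogether.

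Scale down the rows that are too large, then the columns that are too large, and finally fill in the deficits. (This rounding is used in \cite{AWR}.) It removes at most $2e+2N\sigma$ and adds at most $2e+4N\sigma$. The result is a nonnegative flow $F''$ from bins to items with row sums $b$, column sums $a_j$, and
\[
\|F-F''\|_1\le5e+6N\sigma .
\]

\emph{Step 4: no item needs to be split.}
Let $q(F)=\sum_iO_i^2+\sum_{i,j}F_{ij}^2$. We have
\[
1-\|\ell^t\|_2^2=2\delta_t-\delta_t^2-\sum_{j\ne i_t}(\ell_j^t)^2 ,
\]
so the left side of \eqref{head} is at least $2S-q(F)$. Between $F$ and $F''$, the partial derivatives of $q$ lie in $[0,8nb]\subset[0,1/5]$. Hence
\[
2S-q(F)\ge2nb+e-q(F'')-O(N\sigma)\ge2nb-nb^2-\sum_{i,j}(F''_{ij})^2-o(u^2).
\]
By \eqref{head}, $\sum_{i,j}(F''_{ij})^2>\sum_ja_j^2-2u^2$.

A sum of squares is convex, so the same inequality holds at some vertex of the transportation polytope with these row and column sums. A transportation polytope with integer margins has integer vertices, so the entries of this vertex are multiples of $u$. A column with two nonzero entries would lower the sum of squares by at least $2u^2$. Therefore every item is served by a single bin, and we have a partition.

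Finally, by \eqref{cost}, the possible values of $L_{\max}$ in the two cases are separated by at least $(1-o(1))\eta u^2/(2N)>3/T$. The separating threshold is explicit and can be evaluated to this accuracy in polynomial time.
\end{proof}

\section{Conclusions}
The description given by Anagnostou and Lambrou for two options extends to every $N$ and $\beta$ in a quantitative form. Outside a bounded number of rounds, an optimal adversary follows nearly ideal rotations of increasing size. Its total deviation from greedy play is bounded, and this deviation can be collected into $O(1/\varepsilon)$ rounds at a loss of $\varepsilon$.

Two features of the two option game do not extend. Exact optimality can require linearly many fractional rounds, and the general problem has no polynomial algorithm unless $\mathrm P=\mathrm{NP}$. The first statement is proved for $N=4$ and small $\beta$, with weights that depend on $T$. The second uses values of $\beta$ that tend to one with the size of the instance. We have not tried to optimize the constants in Theorems~\ref{thm:value} and~\ref{thm:structure}.

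\end{document}
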